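# The sandwich relaxation for moral hazard problems: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ke and Ryan (2015) claim that, under the monotone likelihood ratio property, the incentive constraints of a moral hazard problem can be replaced by one no-jump constraint in a max-min-max ("sandwich") problem. Their theorem is false as stated, so it has no proof at full strength. We give an explicit counterexample that meets all of its hypotheses. We then give a short, self-contained proof of a corrected theorem in which the alternate action is random. Assume concave utilities, continuity in the action, and an integrability condition that holds whenever the value of output is bounded. The corrected relaxation then has the same value as the original problem. If the agent is also strictly risk averse, its solutions solve the original problem. No monotonicity of the output distribution is needed. If the spanning condition is added, the values agree without randomization.

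**Key Words:** Principal-agent, Moral hazard, Maxmin, Counterexample

**JEL Code:** D82, D86

## 1 Introduction

A principal whose agent has a continuum of actions faces a continuum of incentive compatibility (IC) constraints. The first-order approach keeps only a local condition, which is justified under assumptions such as those of Rogerson (1985) and Jewitt (1988). Outside such settings, Mirrlees (1999) and Araujo and Moreira (2001) add *no-jump* constraints, each of which deters one alternate action. It is hard to know in advance which of these are needed.

Ke and Ryan (2015), henceforth KR, propose that one is enough. In their sandwich relaxation the principal names an action, an adversary names an alternate action, and the principal then writes a contract that deters only this deviation. Their main theorem says that the relaxation is exact under monotonicity conditions, provided the lower bound on the agent's utility is chosen correctly.¹

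Our aim was a simpler proof of that theorem. This aim cannot be met, because the theorem is false. In our counterexample the principal must deter both a small and a large reduction in effort. She can deter any one deviation more cheaply than she can deter them all.

We therefore change the statement and let the adversary name a *lottery* over alternate actions. There is still one no-jump constraint. Under Assumption 1 below, equality of values follows in two short steps. A separating hyperplane produces a contract that is almost incentive compatible. Giving the agent a small share of the principal's utility then produces one that is exactly so. The argument uses no calculus of variations, no penalty functions, and no result of KR or of their companion paper.

Both steps have precedents. Grossman and Hart (1983) obtain convexity by measuring wages in units of utility. The separation argument follows Fan, Glicksberg and Hoffman (1957), and averaging constraints is the idea of surrogate duality (Greenberg and Pierskalla (1970)). Hermalin and Katz (1991) use mixed deviations to characterize implementable actions. The closest antecedent of the second step is Dütting, Roughgarden and Talgam-Cohen (2020, Proposition A.4), who make approximately incentive compatible contracts exact when both parties are risk neutral. Madarász and Prat (2017) use profit sharing for a similar purpose in screening. Our Lemma 2 adapts this device to risk aversion.

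Section 2 gives the model and KR's claims. Section 3 contains the counterexample. Section 4 proves the corrected theorem and treats the spanning condition. Appendix A proves the statements about optimal solutions.

¹ Statements and numbering refer to the manuscript of April 30, 2015. A revised version appeared as Ke and Ryan (2018). We have not checked the example against the exact hypotheses of that version.

## 2 Model and existing approaches

### 2.1 Principal-agent model

The agent chooses $a$ in a compact interval $\mathbb A$ at cost $c(a)$. Output $x\in\mathcal X\subseteq\mathbb R^K$ has density $f(x,a)$ and value $\pi(x)$. We write $E_a$ for expectation under this density. A contract is a measurable function $w:\mathcal X\to[\underline w,\infty)$. The principal and the agent receive
$$V(w,a)=E_a\,v(\pi-w),\qquad U(w,a)=E_a\,u(w)-c(a).$$

**Assumption 1.**

(a) The cost $c$ is continuous. The density $f$ is positive on $\mathcal X$ and continuous in $a$.

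(b) The utilities $u:[\underline w,\infty)\to\mathbb R$ and $v:\mathbb R\to\mathbb R$ are continuous, strictly increasing, concave, and differentiable in the interior of their domains.

(c) We have $E_a|\pi|<\infty$ for each $a$, and $y:=v(\pi-\underline w)$ satisfies $\sup_a E_a\big[|y|\mathbf 1_{\{|y|>N\}}\big]\to0$ as $N\to\infty$.

Parts (a) and (b) describe the standard setting in which KR work. Part (c) is our addition, and it holds whenever $\pi$ is bounded.

For $b\in\mathbb R$, consider
$$\sup_{w,a}\{V(w,a): U(w,a)\ge b,\ \ U(w,a)\ge U(w,\hat a)\text{ for all }\hat a\in\mathbb A\}.\tag{P|b}$$
The principal's problem (P) is the case where $b$ is the reservation utility $\underline U$.

**Terminology and notation.** In every problem, both payoffs must be finite at the recommended action $a$. We write $\operatorname{val}$ for optimal values and set $\sup\emptyset=-\infty$. An action $a$ is an *$\varepsilon$-best response* to $w$ if $U(w,\hat a)\le U(w,a)+\varepsilon$ for all $\hat a$.

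KR call $b$ *tight at optimality* if it equals
$$U^*:=\max\{U(w,a):(w,a)\text{ solves (P)}\}.$$
When $U^*$ exists and $\underline U\le b\le U^*$, problem (P|b) has the same value as (P), and its solutions solve (P).

### 2.2 Existing approaches

A natural way to relax (P) is to keep a list of no-jump constraints. The algorithm of Azevedo and Wolff (2025), for example, combines the local condition with finitely many of them. KR keep exactly one. Define
$$S_b(a,\hat a):=\sup_w\{V(w,a):U(w,a)\ge b,\ \ U(w,a)\ge U(w,\hat a)\}.\tag{1}$$
The sandwich relaxation is
$$\sup_a\ \inf_{\hat a}\ S_b(a,\hat a).\tag{SAND|b}$$
An optimal solution is a triple $(a,\hat a,w)$ that attains the three successive extrema.

KR assume that $c$ is increasing and that $f$ is twice differentiable in $a$. They also impose three conditions on $f$:

- MLRP: $\partial_a\log f(x,a)$ is nondecreasing in $x$.
- NISP: the probability of each increasing set is nondecreasing in $a$.
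- CSD: each $\int f(x_i,x_{-i},a)\,dx_i$ is nondecreasing in $a$.

Under these hypotheses they make two main claims.

- **KR Theorem 1.** If $b$ is tight at optimality, then $\operatorname{val}(\mathrm{SAND}|b)=\operatorname{val}(\mathrm P)$, and optimal solutions of (SAND|b) solve (P).
- **KR Theorem 2.** Their "sandwich procedure" returns a tight bound and a solution of (P). The procedure selects a triple $(a,\hat a,b)$ and returns $a$ together with a maximizer of (1).

## 3 The sandwich relaxation need not be tight

**Example 1.** Let $\mathcal X=\mathbb A=[-1,1]$ and
$$p(x)=\frac{x}{10},\qquad q(x)=\frac{3x^2-1}{300},\qquad h(x,a)=1-(1-a)\big(p(x)+a\,q(x)\big).$$
The density is $f=h/2$. The remaining data are
$$u(w)=\sqrt w,\qquad v(s)=s,\qquad \underline w=1,\qquad \underline U=96,$$
$$c(a)=4-(1-a)(1+a^2),\qquad \pi(x)=300000\,(1+x).\qquad ◀$$

**Theorem 1.** Example 1 satisfies KR's hypotheses and Assumption 1. Moreover:

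(i) Up to null sets, the unique solution of (P) is $a^*=1$, $w^*(x)=(100+60x)^2$. Its value is $288800$, and the tight bound is $96$.

(ii) Problem (SAND|96) has an optimal solution, and its value is $288800+150/47$.

(iii) There is no pair $(\hat a,b)$ for which $w^*$ solves (1) at $a=1$.

Hence both conclusions of KR Theorem 1 fail, and so does KR Theorem 2.

*Proof.* Write $t=1-a\in[0,2]$. Let $\langle\cdot\rangle$ and $\operatorname{Var}$ denote mean and variance under the uniform distribution on $[-1,1]$. Then
$$\langle p\rangle=\langle q\rangle=\langle pq\rangle=0,\qquad \langle p^2\rangle=\frac1{300},\qquad \langle q^2\rangle=\frac1{300\cdot375}.$$

*The hypotheses.* Since $|p|+|q|\le 8/75<1/8$, we have $h\ge1-t/8\ge3/4$. Thus $f$ is a smooth positive density. Next,
$$|h_a|=|p+(2a-1)q|\le0.12,\qquad |h_x|\le0.24,\qquad h_{ax}=\frac1{10}+\frac{(2a-1)x}{50}\ge0.04.$$
Therefore
$$h^2\,\partial_x\partial_a\log f=hh_{ax}-h_ah_x\ge0.03-0.0288>0,$$
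and MLRP holds strictly. For scalar output, MLRP implies first-order stochastic dominance, which is NISP. The integral in CSD is identically one. Finally, $c'(a)=3a^2-2a+1>0$, the function $u$ is smooth and strictly concave on $[1,\infty)$, and $\pi$ is bounded.

*The incentive constraints.* Put $z=\sqrt w$, $m=\langle zp\rangle$ and $n=\langle zq\rangle$. Direct calculation gives
$$U(w,a)=\langle z\rangle-4-(1-a)(m+an-1-a^2),\tag{2}$$
$$U(w,a)-U(w,-1)=(1+a)\big[m-(1+t)n-2-t^2\big],\tag{3}$$
$$U_a(w,a)=m+(1-2t)n-(2-4t+3t^2).\tag{4}$$

*A bound on profit.* We claim that, for $0\le\sigma\le1200$,
$$U(w,a)\ge96\ \text{ and }\ \operatorname{Var}z\ge\sigma(1-4t)\quad\Longrightarrow\quad V(w,a)\le290000-\sigma-3600\,t.\tag{5}$$
Indeed, $E_az\ge96+c(a)\ge100-2t>0$, so $(E_az)^2\ge10000-400t$. Since $h\ge1-t/8$,
$$E_a(z-E_az)^2\ge(1-t/8)\operatorname{Var}z\ge\sigma(1-5t)\ge\sigma-6000\,t.$$
Adding these bounds gives $E_aw\ge10000+\sigma-6400t$. As $E_a\pi=300000-10000t$, claim (5) follows. Its variance hypothesis is automatic for $t\ge1/4$, so below we check it only for $t<1/4$.

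*Part (i).* Let $(w,a)$ be feasible for (P), with $t<1/4$. Then (3) and (4) are nonnegative. If $n\ge0$, then (3) gives $m\ge2$. If $n<0$, then (4) gives $m\ge2-4t$. In both cases the Cauchy–Schwarz inequality gives
$$\operatorname{Var}z\ge300\,m^2\ge1200(1-4t).$$
By (5), every feasible pair has $V(w,a)\le288800-3600t$.

For $z^*=100+600p$ we have $m=2$, $n=0$ and $\operatorname{Var}z^*=1200$. By (2),
$$U(w^*,a)=96-(1-a)^2(1+a).$$
So $(w^*,1)$ is feasible and attains $288800$. Any optimal pair must have $t=0$, $\langle z\rangle=100$, $m\ge 2$ and $\operatorname{Var}z=1200$. Equality then holds in Cauchy–Schwarz, so $z=z^*$ almost everywhere. Hence $U^*=96$.

*Part (ii).* Let
$$\sigma_0:=\frac{4}{\langle(p-q)^2\rangle}=1200\cdot\frac{375}{376}=1200-\frac{150}{47}.$$
Suppose that $t<1/4$ and $U(w,a)\ge U(w,-1)$. By (3), $\langle z(p-(1+t)q)\rangle\ge2$. Cauchy–Schwarz gives $\operatorname{Var}z\ge\sigma_0/(1+t)^2\ge\sigma_0(1-4t)$. Thus (5) yields
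$$S_{96}(a,-1)\le290000-\sigma_0\quad\text{for every }a.\tag{6}$$

Conversely, for each $\hat a\in[-1,1]$ define $w_{\hat a}=z_{\hat a}^2$, where
$$z_{\hat a}=100+\beta\,(p+\hat aq),\qquad \beta=\frac{1+\hat a^2}{\langle(p+\hat aq)^2\rangle}=\frac{300(1+\hat a^2)}{1+\hat a^2/375}.$$
The coefficient $\beta$ increases with $\hat a^2$, so $\beta\le\sigma_0/2<600$. Hence $z_{\hat a}\ge36$, and the minimum wage is respected. For this contract $m+\hat an=1+\hat a^2$, so (2) gives $U(w_{\hat a},1)=U(w_{\hat a},\hat a)=96$. Also $\operatorname{Var}z_{\hat a}=\beta(1+\hat a^2)\le\sigma_0$. Therefore
$$S_{96}(1,\hat a)\ge V(w_{\hat a},1)\ge290000-\sigma_0\quad\text{for every }\hat a.\tag{7}$$
By (6) and (7), the triple $(1,-1,w_{-1})$ solves (SAND|96), with value $290000-\sigma_0=288800+150/47$.

*Part (iii).* If $b>96$, then $w^*$ is infeasible in (1) at $a=1$. If $b\le96$, then $w_{\hat a}$ is feasible and strictly better. □

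The gap does not come from limited liability, which is slack for $w^*$ and every $w_{\hat a}$. At $a=1$, deterring the large deviation requires $m-n\ge2$, and deterring small ones requires $m+n\ge2$. Facing only one of these, the principal saves money by moving $n$ away from zero, which violates the other. Indeed, (4) gives $U_a(w_{-1},1)=-1/94$.

The example also contradicts KR's Lemma 2 and Claim 3 of their appendix. That claim says that the sandwich value is unchanged if the principal may only perturb the sandwich contract by functions of one sign. Here, fix a small deviation that $w_{-1}$ fails to deter. Lowering $w_{-1}$ violates participation, and raising it enough to deter the deviation has a strictly positive cost. The principal maintains the sandwich value only by raising some wages and lowering others.

## 4 The mixed sandwich relaxation

For a Borel probability measure $\mu$ on $\mathbb A$, let $U(w,\mu)=\int U(w,\hat a)\,\mu(d\hat a)$. Define $S_b(a,\mu)$ by (1) with $\mu$ in place of $\hat a$. The corrected relaxation is
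$$\sup_a\ \inf_\mu\ S_b(a,\mu).\tag{MIX|b}$$

**Theorem 2.** Let Assumption 1 hold and let $b\in\mathbb R$. Then:

(i) $\operatorname{val}(\mathrm{MIX}|b)=\operatorname{val}(\mathrm P|b)$.

If $u$ is strictly concave, then also:

(ii) If $(a,\mu,w)$ solves (MIX|b), then $(w,a)$ solves (P|b).

(iii) Let $(w^*,a^*)$ solve (P|b), and let $w_j$ be feasible in (1) at $(a^*,\mu_j)$. If $S_b(a^*,\mu_j)$ and $V(w_j,a^*)$ both tend to $\operatorname{val}(\mathrm P|b)$, then $w_j\to w^*$ in probability under $a^*$.

In particular, when $U^*$ exists, parts (i) and (ii) hold with (P) in place of (P|b) for every $b\in[\underline U,U^*]$.

One may simply take $b=\underline U$, so there is no need to compute a tight bound. We do not assert that the infimum over $\mu$ is attained, which is why part (iii) treats minimizing sequences.

We use two elementary facts. First, $a\mapsto E_ag$ is continuous for every bounded measurable $g$, by Scheffé's lemma. Second, define the *mixture* of two contracts with weight $\theta\in[0,1]$ as
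$$u^{-1}\big((1-\theta)u(w_0)+\theta u(w_1)\big).$$
Under mixtures $U$ is affine, and $V$ is concave because $z\mapsto v(\pi(x)-u^{-1}(z))$ is concave.

Fix $b$. For $r\in\mathbb R$ and $\varepsilon>0$, the set
$$\mathcal C(a,r,\varepsilon):=\{w\text{ bounded}: V(w,a)\ge r,\ \ U(w,a)\ge b-\varepsilon\}$$
is therefore closed under mixtures.

### 4.1 Step 1: approximate incentive compatibility

We first observe that
$$S_b(a,\mu)>r\quad\Longrightarrow\quad U(w,\mu)<U(w,a)+\varepsilon\ \text{ for some }w\in\mathcal C(a,r,\varepsilon).\tag{8}$$
To see this, take a contract that is feasible in (1) with value above $r$, and cap its wage. Capping weakly raises $V(\cdot,a)$ and weakly lowers $U(\cdot,\mu)$. By monotone convergence, a high enough cap lowers $U(\cdot,a)$ by less than $\varepsilon$.

**Lemma 1.** Let Assumption 1 hold, and suppose that $S_b(a,\mu)>r$ for every $\mu$. Then for each $\varepsilon>0$, the action $a$ is an $\varepsilon$-best response to some $w\in\mathcal C(a,r,\varepsilon)$.

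*Proof.* Consider the functions
$$\gamma_w(\hat a):=U(w,\hat a)-U(w,a),\qquad w\in\mathcal C(a,r,\varepsilon).$$
They form a nonempty convex subset of $C(\mathbb A)$, the space of continuous functions with the supremum norm. Suppose this subset misses the open convex set $O=\{\gamma:\max\gamma<\varepsilon\}$. By the Hahn–Banach theorem, some nonzero continuous linear functional $\Lambda$ satisfies $\Lambda\gamma\le\Lambda\gamma_w$ for all $\gamma\in O$ and all such $w$.

Since $O$ contains every nonpositive function, $\Lambda$ is positive. By the Riesz representation theorem it is, after scaling, a probability measure $\mu$. Taking constants $\gamma\uparrow\varepsilon$ gives $\int\gamma_w\,d\mu\ge\varepsilon$ for all $w\in\mathcal C(a,r,\varepsilon)$. This contradicts (8). □

### 4.2 Step 2: exact incentive compatibility

We now give the agent a small stake in the principal's utility. He may switch to a different action, but not to one that is much worse for her.

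**Lemma 2.** Let Assumption 1 hold. Suppose that for every $\varepsilon>0$, some action $a$ is an $\varepsilon$-best response to some $w\in\mathcal C(a,r,\varepsilon)$. Then $\operatorname{val}(\mathrm P|b)\ge r$.

*Proof.* Let $k(x,s):=y(x)-v(\pi(x)-s)$ be the principal's utility cost of paying $s\ge\underline w$. It is continuous and convex in $s$, and it increases strictly from $0$ to $\infty$.

Fix $\delta>0$. By Assumption 1(c), we can choose $N>\max\{0,3\delta-r\}$ so that the truncation $g$ of $y$ to $[-N,N]$ satisfies $E_a|y-g|\le\delta$ for all $a$. Define $\bar s(x)$ by $k(x,\bar s(x))=2N$, and put $L=v'(\pi-\bar s)/u'(\bar s)$. As $\eta\downarrow0$, the continuous functions $a\mapsto E_a\min\{1,\eta L\}$ decrease to zero. By Dini's theorem, we can fix $\eta>0$ with
$$2N\,E_a\min\{1,\eta L\}\le\delta\quad\text{for all }a.\tag{9}$$

Take $(w,a)$ as in the hypothesis with $\varepsilon=\eta\delta$. Define a new contract $w'$ pointwise by
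$$u(w')+\eta\,k(x,w')=u(w)+\eta\,(g+N).\tag{10}$$
As a function of $w'$, the left side increases strictly and continuously from $u(\underline w)$ to $\infty$. The right side is bounded and at least $u(\underline w)$. So (10) has a unique measurable solution $w'\ge\underline w$, and both $u(w')$ and $k(x,w')$ are bounded. Integrating (10) gives
$$\big|U(w',\hat a)-U(w,\hat a)-\eta\,(V(w',\hat a)+N)\big|\le\eta\delta\quad\text{for all }\hat a.\tag{11}$$

Wherever $w'>w$, equation (10) gives $k(x,w')\le2N$ and $u(w')-u(w)\le2N\eta$. In particular, $w'\le\bar s$ there. Convexity of $k$ and concavity of $u$ then give $k(x,w')-k(x,w)\le L\,(u(w')-u(w))$. Hence, at every $x$,
$$k(x,w')-k(x,w)\le2N\min\{1,\eta L\}.$$
By (9), $V(w',a)\ge r-\delta$.

Since $U(w',\cdot)$ is continuous, $w'$ has a best response $a'$. By (11),
$$U(w',a')\ge U(w',a)\ge b+\eta\,(r+N-3\delta)\ge b,$$
so $(w',a')$ is feasible for (P|b). Now apply (11) at $a'$ and at $a$, and use $U(w,a')\le U(w,a)+\eta\delta$:
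$$0\le U(w',a')-U(w',a)\le\eta\,\big(3\delta+V(w',a')-V(w',a)\big).$$
Thus $V(w',a')\ge r-4\delta$. Since $\delta$ was arbitrary, the lemma follows. □

*Proof of Theorem 2(i).* A feasible pair for (P|b) satisfies every mixed no-jump constraint, so $\operatorname{val}(\mathrm{MIX}|b)\ge\operatorname{val}(\mathrm P|b)$. Conversely, if $r<\operatorname{val}(\mathrm{MIX}|b)$, some action satisfies the hypothesis of Lemma 1. Lemma 2 then gives $\operatorname{val}(\mathrm P|b)\ge r$. □

### 4.3 A case where randomization is unnecessary

KR's equality of values holds for their own relaxation under the spanning condition of Grossman and Hart (1983). Kirkegaard (2017) solves the moral hazard problem under this condition by a different route, through a characterization of the implementable actions.

**Proposition 1.** Let Assumption 1 hold. Suppose that $f(\cdot,a)=(1-\rho(a))f_0+\rho(a)f_1$ for two densities $f_0,f_1$ and a continuous $\rho:\mathbb A\to[0,1]$. Then $\operatorname{val}(\mathrm{SAND}|b)=\operatorname{val}(\mathrm P|b)$ for every $b$.

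*Proof.* Only the inequality "$\le$" needs proof. Suppose that $S_b(a,\hat a)>r$ for all $\hat a$, and fix $\varepsilon>0$. For $w\in\mathcal C:=\mathcal C(a,r,\varepsilon)$,
$$\gamma_w(\hat a)=(\rho(\hat a)-\rho(a))\,\tau(w)-c(\hat a)+c(a),\qquad\tau(w):=\int u(w)(f_1-f_0)\,dx.$$
Let $\mathbb A_\pm=\{\hat a:\pm(\rho(\hat a)-\rho(a))\ge0\}$ and $G_\pm(w)=\max_{\mathbb A_\pm}\gamma_w\ge0$.

The compact sets $\{\hat a\in\mathbb A_+:\gamma_w(\hat a)\ge\varepsilon\}$, for $w\in\mathcal C$, are nested because they grow with $\tau(w)$. By (8) their intersection is empty, so one of them is empty. Thus $G_+(w_+)<\varepsilon$ for some $w_+\in\mathcal C$. Likewise $G_-(w_-)<\varepsilon$ for some $w_-\in\mathcal C$.

Along the mixtures from $w_+$ to $w_-$, the continuous function $G_+-G_-$ starts below $\varepsilon$ and ends above $-\varepsilon$. So some $w\in\mathcal C$ has $|G_+(w)-G_-(w)|<\varepsilon$. Let $a_\pm\in\mathbb A_\pm$ attain $G_\pm(w)$. Both are $\varepsilon$-best responses to $w$, and $U(w,a_\pm)\ge U(w,a)\ge b-\varepsilon$. Since $f(\cdot,a)$ is a convex combination of $f(\cdot,a_-)$ and $f(\cdot,a_+)$, at least one of $V(w,a_\pm)$ is at least $r$. Lemma 2 now gives $\operatorname{val}(\mathrm P|b)\ge r$. □

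The densities in Proposition 1 lie on a line, and those in Example 1 lie in a plane. So the proposition does not extend to the next dimension, even under MLRP.

## 5 Conclusion

KR's monotonicity conditions and a tight utility bound do not reduce incentive compatibility to a comparison with one alternate action. Under Assumption 1, a comparison with one lottery over actions does give the correct value, and a single action suffices if the spanning condition also holds. The price of the general correction is that the middle minimization runs over probability measures rather than over a real number.

## A Appendix: Proofs for optimal solutions

Throughout, Assumption 1 holds and $u$ is strictly concave. Let $w$ and $w_j$ be contracts with finite payoffs at $a$, and let $\bar w_j$ be their mixture with weight $1/2$. Put
$$D_j:=V(\bar w_j,a)-\tfrac12V(w,a)-\tfrac12V(w_j,a)\ge0.$$

**Claim 1.** If $D_j\to0$, then $w_j\to w$ in probability under $a$.

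*Proof.* The integrand of $D_j$ is nonnegative. Hence every subsequence has a further subsequence along which the integrand tends to zero almost everywhere. For fixed $x$, the map $z\mapsto v(\pi(x)-u^{-1}(z))$ is strictly concave. So the integrand vanishes when $w_j(x)=w(x)$, and it increases strictly as $w_j(x)$ moves away from $w(x)$ in either direction. Thus $w_j\to w$ almost everywhere along the further subsequence. □

### A.1 Proof of Theorem 2(ii)

Let $R=V(w,a)=S_b(a,\mu)=\inf_{\mu'}S_b(a,\mu')$. By part (i), $R=\operatorname{val}(\mathrm P|b)$. It remains to show that $a$ is a best response to $w$. By Lemma 1, $a$ is a $(1/j)$-best response to some $w_j\in\mathcal C(a,R-1/j,1/j)$. The mixtures $\bar w_j$ violate each constraint of (1) at $(a,\mu)$ by at most $1/j$.

Let $f_\mu=\int f(\cdot,\hat a)\,\mu(d\hat a)$. If $f_\mu$ and $f(\cdot,a)$ differ on a set of positive measure, choose a set $B\subseteq\{f(\cdot,a)>f_\mu\}$ of positive measure on which $w$ and $\pi$ are bounded. Then $w^\circ=w+\mathbf 1_B$ has finite payoffs at $a$ and satisfies both constraints strictly. If the two densities agree almost everywhere, the no-jump constraint does not depend on the contract. In that case take any $B$ of positive measure on which $w$ and $\pi$ are bounded.

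In either case, fix $\theta\in(0,1)$. For large $j$, the mixture of $\bar w_j$ and $w^\circ$ with weight $\theta$ on $w^\circ$ is feasible in (1). Therefore
$$(1-\theta)\limsup_jV(\bar w_j,a)+\theta\,V(w^\circ,a)\le R.$$
Letting $\theta\downarrow0$ and using $V(w_j,a)\ge R-1/j$ gives $D_j\to0$. By Claim 1, we may pass to a subsequence with $w_j\to w$ almost everywhere. This holds under every action, since $f>0$.

Fix $s_0>\underline w$ and put $\kappa=u'(s_0)/v'(0)>0$. The tangent lines to $u$ at $s_0$ and to $v$ at $0$ give
$$u(s)+\kappa\,v(\pi-s)\le\text{const}+u'(s_0)\,\pi\quad\text{for all }s\ge\underline w.$$
The right side is integrable, so Fatou's lemma yields
$$\limsup_j\,[U(w_j,a)+\kappa V(w_j,a)]\le U(w,a)+\kappa R.$$
Since $V(w_j,a)\ge R-1/j$, we get $\limsup_jU(w_j,a)\le U(w,a)$. Finally, $u(w_j)\ge u(\underline w)$, so Fatou's lemma also gives, for every $\hat a$,
$$U(w,\hat a)\le\liminf_jU(w_j,\hat a)\le\limsup_jU(w_j,a)\le U(w,a).\qquad\square$$

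### A.2 Proof of Theorem 2(iii)

Take $w=w^*$ and $a=a^*$ in the definition of $D_j$. Both $w^*$ and $w_j$ are feasible in (1) at $(a^*,\mu_j)$, and so is their mixture. Hence
$$0\le D_j\le S_b(a^*,\mu_j)-\tfrac12V(w^*,a^*)-\tfrac12V(w_j,a^*)\longrightarrow0,$$
and Claim 1 applies. □
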